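# The Storage Capacity of Symmetric Potts Networks and the Existence of the Pseudo-Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many random patterns can be made local energy minima of a fully connected network of $p$ multi-state nodes. The same number is the sample size at which the pseudo-likelihood estimator of a Potts model starts to exist on uniform data. Classical capacity calculations drop the symmetry of the couplings, which splits the network into separate perceptrons but leaves it without an energy. We keep the symmetry and prove a sharp threshold at $\alpha_c\,p$ patterns, where $\alpha_c$ is given by a one-dimensional formula. The result covers Potts, clock and $k$-winners-take-all nodes. For $q$ Potts states, $\alpha_c\sim q^2/(2\log q)$ as $q\to\infty$. This is also the asymptotic value predicted for unconstrained couplings, although symmetry removes half of the parameters.

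## 1 Introduction

Potts models serve as associative memories (Kanter 1988) and as graphical models for categorical data, notably protein sequences (Ekeberg et al. 2013). We identify the $q$ states of a node with the vertices of a regular simplex $\mathcal X\subset\mathbb R^d$, where $d=q-1$. A configuration $x\in\mathcal X^p\subset\mathbb R^{pd}$ has probability
$$
P(x\mid W,b)\propto\exp\left(\tfrac12x^TWx+b^Tx\right).\tag{1}
$$
The matrix $W$ is *admissible*, meaning that it is symmetric and that its $d\times d$ diagonal blocks vanish.

We draw $n$ patterns with independent uniform states $x_{i\mu}$ and collect them as the columns of $X\in\mathbb R^{pd\times n}$. The field of pattern $\mu$ at node $i$ is $h_{i\mu}=(WX)_{i\mu}+b_i\in\mathbb R^d$. The pair $(W,b)$ *stores* $X$ if
$$
\langle h_{i\mu},x_{i\mu}\rangle>\langle h_{i\mu},y\rangle\qquad\text{for all }i,\ \mu\text{ and }y\in\mathcal X\setminus\{x_{i\mu}\}.\tag{2}
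$$
It *weakly stores* $X$ if these inequalities hold with $\ge$. The capacity is the largest ratio $n/p$ at which storage is typically possible. Earlier work has approached it in two ways.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. For $Y\in\mathbb R^{pd\times n}$, we write $Y_{i\mu}\in\mathbb R^d$ for a block, $Y_I$ for the rows of a set $I$ of nodes, and $Y^S$ for a set $S$ of columns. An event holds w.h.p. if its probability tends to one as $p\to\infty$ with $n/p\to\alpha$.

**Approach 1: Untied couplings.** Without symmetry, each node is a separate classifier. For $q=2$ the capacity is then $2$ (Cover 1965; Gardner 1988). Potts perceptrons were analyzed with non-rigorous replica and cavity methods (Nadal and Rau 1991; Gerl and Krey 1994). The resulting couplings do not define a model of the form (1).

**Approach 2: Symmetric couplings.** Kanter (1988) studied the Hebbian rule for Potts networks, which is symmetric but is not optimized. The work we know on optimal symmetric couplings concerns binary nodes. Gardner, Gutfreund and Yekutieli (1989) solved a strongly diluted model with replicas, and Theumann (1996) treated the connected model approximately. Hillar, Sohl-Dickstein and Koepsell (2012) placed the binary capacity between $1$ and $2$ and posed its value as an open problem. For $q\ge3$ we know of no prediction.

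**What this paper is about:** We determine the capacity with symmetric couplings for every $q$, and more generally for every sufficiently symmetric finite alphabet. Section 2 defines these alphabets and relates storage to pseudo-likelihood. Section 3 states the threshold and its behavior for large alphabets. The main proofs are in the Supplementary Materials.

## 2 Alphabets and Stability Cones

**Definition 1.** An *alphabet* is an orbit $\mathcal X\subset\mathbb R^d$, with at least two points, of a finite orthogonal group $\Gamma$ that commutes only with scalar matrices. We scale it so that $\|x\|^2=d$ on $\mathcal X$.

A uniform $x\in\mathcal X$ then has mean zero and identity covariance. Examples are the simplex (Potts nodes), the regular $q$-gon (clock nodes), and the centered indicators of the $k$-subsets of $\{1,\dots,q\}$ ($k$-winners-take-all nodes). Equations (1) and (2) make sense for every alphabet.

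The *stability cone* of a state $x$ is
$$
K_x=\{h:\langle h,x-y\rangle\ge0\ \text{ for all }y\in\mathcal X\}.
$$
Its dual cone $K_x^*$ is generated by the vectors $x-y$. With $g\sim\mathcal N(0,I_d)$, define
$$
\Delta(v)=\frac1d\,\mathbb E\operatorname{dist}^2(vx+g,K_x),\qquad
\alpha_c=d\,\sup_{v\ge0}\frac{v^2+1/2}{v^2+\Delta(v)}.\tag{3}
$$
These quantities do not depend on $x$. Since $\Delta(v)\to0$ as $v\to\infty$, we have $\alpha_c>d$.

The pseudo-likelihood estimator (Besag 1975) minimizes, over admissible $W$ and all $b$,
$$
\sum_{i,\mu}\log\sum_{y\in\mathcal X}\exp\langle h_{i\mu},y-x_{i\mu}\rangle.\tag{4}
$$

**Proposition 1.** *If some pair stores $X$, Problem (4) has no minimizer. If only the zero pair weakly stores $X$, it has a unique minimizer.*

*Proof.* The objective is positive, and it tends to zero along the multiples of a storing pair. It is also at least $\sum_{i,\mu}\max_y\langle h_{i\mu},y-x_{i\mu}\rangle$. In the second case this homogeneous function is positive away from zero, so the objective is coercive. The map $(W,b)\mapsto h$ is then injective, so the objective is strictly convex. $\square$

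## 3 Sharp Thresholds

### 3.1 Comparisons with Existing Work

| Model and paper | Capacity | Status |
|---|---|---|
| Untied, $q=2$ (Cover 1965) | $2$ | proved for points in general position |
| Untied Potts (Gerl and Krey 1994) | $\sim q^2/(2\log q)$ | cavity method |
| Symmetric, diluted, $q=2$ (Gardner et al. 1989) | about $1.28$ per connection | replica method |
| Symmetric, $q=2$ (Hillar et al. 2012) | between $1$ and $2$ | bounds only |
| Symmetric, any alphabet (this paper) | $\alpha_c$ | proved |
| Symmetric Potts (this paper) | $\sim q^2/(2\log q)$ | proved |

*Table 1: Storage capacities. Asymptotics are for $q\to\infty$.*

Sharp thresholds for a single classifier are usually derived by Gaussian conic geometry (Amelunxen et al. 2014; Candès and Sur 2020). For untied couplings this calculation predicts the capacity $d/\Delta(0)$. It does not apply to symmetric networks. These have of order $p^2$ unknowns and constraints but only of order $p^2$ independent random variables, each of which is both a label and a feature.

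Our proof has two parts. The first builds approximate primal and dual solutions. It uses graph matrices (Ahn, Medarametla and Potechin 2016), in a two-rooted version of the calculus of Jones and Pesenti (2024), together with an iteration in the manner of Bolthausen (2014) and of orthogonal message passing (Ma and Ping 2017). The second part passes from approximate to exact feasibility. Its main step is a uniform bound for a quadratic form on matrices with sparse rows and columns, related to the chaos bounds of Krahmer, Mendelson and Rauhut (2014).

### 3.2 The Threshold for Every Alphabet

**Theorem 1.** *Fix an alphabet and let $n/p\to\alpha\in(0,\infty)$.*

*(a) If $\alpha<\alpha_c$, then w.h.p. some admissible $W$ stores $X$ with $b=0$.*

*(b) If $\alpha>\alpha_c$, then w.h.p. no nonzero pair $(W,b)$ with $W$ admissible weakly stores $X$.*

Storage in (a) is exact: every node of every pattern is stable. Proposition 1 turns the theorem into a statement about estimation.

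**Corollary 1.** *On uniform data, the pseudo-likelihood estimator w.h.p. does not exist if $\alpha<\alpha_c$. It w.h.p. exists and is unique if $\alpha>\alpha_c$.*

Numerical evaluation of (3) gives $\alpha_c\approx3.82$ for three Potts states, whereas $d/\Delta(0)=4.8$. For two states it gives $\alpha_c\approx1.63$, inside the range from $1.5$ to $1.7$ suggested by the experiments of Hillar et al. (2012).

### 3.3 Large Alphabets

The cost of symmetry depends on the geometry of the states.

**Theorem 2.** *Let $q\to\infty$. For Potts nodes, both $\alpha_c$ and $d/\Delta(0)$ are asymptotic to $q^2/(2\log q)$. For clock nodes, $\alpha_c\to2$ while $d/\Delta(0)\to8/3$.*

A Potts pattern carries $p\log q$ nats, and $W$ has about $p^2d^2/2$ free entries. A symmetric Potts network with many states therefore stores one nat per free parameter, twice the untied prediction. The limit $p\to\infty$ is taken first.

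## 4 Further Work

Our analysis assumes independent uniform states and a fixed alphabet. Non-uniform state frequencies, alphabets that grow with $p$, and data drawn from (1) with $W\neq0$ are not covered.

## References

- Adamczak, R. 2015. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20.
- Ahn, K.; Medarametla, D.; and Potechin, A. 2016. Graph matrices: norm bounds and applications. arXiv:1604.03423.
- Amelunxen, D.; Lotz, M.; McCoy, M.; and Tropp, J. 2014. Living on the edge. *Inf. Inference* 3.
- Bai, Z.; and Zhou, W. 2008. Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.
- Ball, K.; Carlen, E.; and Lieb, E. 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
- Besag, J. 1975. Statistical analysis of non-lattice data. *The Statistician* 24.
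- Bolthausen, E. 2014. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- Candès, E.; and Sur, P. 2020. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.
- Cover, T. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
- Ekeberg, M.; Lövkvist, C.; Lan, Y.; Weigt, M.; and Aurell, E. 2013. Improved contact prediction in proteins. *Phys. Rev. E* 87.
- Frieze, A.; Kannan, R.; and Vempala, S. 2004. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* 51.
- Gardner, E. 1988. The space of interactions in neural network models. *J. Phys. A* 21.
- Gardner, E.; Gutfreund, H.; and Yekutieli, I. 1989. The phase space of interactions in neural networks with definite symmetry. *J. Phys. A* 22.
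- Gerl, F.; and Krey, U. 1994. Storage capacity and optimal learning of Potts-model perceptrons by a cavity method. *J. Phys. A* 27.
- Hillar, C.; Sohl-Dickstein, J.; and Koepsell, K. 2012. Efficient and optimal binary Hopfield associative memory storage using minimum probability flow. arXiv:1204.2916.
- Jones, C.; and Pesenti, L. 2024. Fourier analysis of iterative algorithms. arXiv:2404.07881.
- Kanter, I. 1988. Potts-glass models of neural networks. *Phys. Rev. A* 37.
- Krahmer, F.; Mendelson, S.; and Rauhut, H. 2014. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* 67.
- Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces.* Springer.
- Ma, J.; and Ping, L. 2017. Orthogonal AMP. *IEEE Access* 5.
- Nadal, J.-P.; and Rau, A. 1991. Storage capacity of a Potts-perceptron. *J. Phys. I France* 1.
- Rudelson, M.; and Vershynin, R. 2009. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.
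- Talagrand, M. 2005. *The Generic Chaining.* Springer.
- Theumann, A. 1996. Space of interactions with definite symmetry in neural networks with biased patterns as a spin-glass problem. *Phys. Rev. E* 53.

---

# Supplementary Materials

## A Outline of the Analysis

Put $N=pd$ and $\beta=\alpha/d$. Deleting patterns preserves storage, so we may assume $\beta>1$. The constants $c,C>0$ may change from line to line and depend only on the alphabet and $\alpha$, unless we say otherwise.

Let $\mathbf K$ be the set of $N\times n$ matrices with every block $Y_{i\mu}$ in $K_{x_{i\mu}}$, and define $\mathbf K^*$ likewise. We will use
$$
\langle x,h\rangle\ge c\|h\|\qquad\text{for }h\in K_x\cup K_x^*.\tag{5}
$$
On $K_x$ this holds because $0$ is interior to the convex hull of $\mathcal X$. On $K_x^*$ it follows from $\langle x,x-y\rangle=\|x-y\|^2/2$.

Theorem 1 rests on three lemmas. The first locates the threshold up to small errors.

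**Lemma 1.** *If $\alpha\ne\alpha_c$, there are $\kappa,C>0$ such that, for every $\varepsilon>0$, the following holds w.h.p.*

*(a) If $\alpha<\alpha_c$, there is an admissible $W$ with $\|W\|_F\le C\sqrt p$ and $WX=\kappa X+H+E$, where $H\in\mathbf K$ and $\|E\|_F\le\varepsilon p$.*

*(b) If $\alpha>\alpha_c$, there is $Y=\kappa X+H+E$, where $H\in\mathbf K^*$ and $\|E\|_F\le\varepsilon p$, such that $\|Y\mathbf 1\|\le\varepsilon p^{3/2}$ and $\langle Y,WX\rangle=0$ for all admissible $W$.*

The other two control dual solutions that are concentrated on few entries.

**Lemma 2.** *If $\alpha<\alpha_c$, there are $\theta_0,c>0$ such that w.h.p.*
$$
\|Y_iX_{I^c}^T\|_F\ge c\sqrt p\,\|Y_i\|_F\qquad\text{for all }Y\in\mathbf K^*,\ |I|\le\theta_0p,\ i\in I.
$$

**Lemma 3.** *Let $\mathcal B(Y,Y')=p^{-1}\operatorname{tr}(X^TYX^TY')$. For every $\eta>0$ there is $\theta>0$ such that w.h.p. $|\mathcal B(Y,Y)|\le\eta\|Y\|_F^2$ for all $Y$ with at most $\theta p$ nonzero entries in each row and each column.*

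## B Preliminary Results

The vector $\xi=\operatorname{vec}X$ is isotropic and consists of independent bounded blocks, so it satisfies Talagrand's convex concentration inequality. By Adamczak (2015), for every fixed matrix $M$ and $t>0$, with probability at least $1-2e^{-t}$,
$$
|\xi^TM\xi-\operatorname{tr}M|\le C\left(\|M\|_F\sqrt t+\|M\|t\right).\tag{6}
$$
Let $\bar X$ be $X$ with a row of ones appended.

**Lemma 4.** *(a) $\|\bar X\|\le C\sqrt p$, except with probability exponentially small in $p$.*

*(b) For every $\eta>0$ there is $\theta>0$ such that, except with exponentially small probability, all $I,S$ of size at most $2\theta p$ satisfy*
$$
\|X_I^S\|\le\eta\sqrt p,\qquad \|(X^S)^TX^S-N\,\mathrm{Id}\|\le\eta p,\qquad\|X_IX_I^T-n\,\mathrm{Id}\|\le\eta p,
$$
*and every node satisfies $\|X_i\mathbf 1\|\le\eta p$.*

*(c) W.h.p. $\|\bar X^Tw\|_1\ge cp\|w\|$ for all $w$. In particular $XX^T\succeq cp\,\mathrm{Id}$.*

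*(d) $\operatorname{tr}(XX^T)^{-1}\to1/(\beta-1)$ in probability.*

*Proof.* Parts (a) and (b) follow from (6) and sub-Gaussian tails, by a union bound over constant-radius nets of unit vectors. In (b), the sets and nets have total cardinality $\exp(C\theta\log(1/\theta)p)$.

For (c) we split the sphere as in Rudelson and Vershynin (2009). Call a unit vector *compressible* if it lies within distance $\rho$ of a vector supported on $\theta p$ nodes and the last coordinate. On the event (a), the map $w\mapsto\|\bar X^Tw\|_1$ is $Cp$-Lipschitz.

For a fixed unit $w$, the entries of $\bar X^Tw$ are independent and sub-Gaussian, with second moment one. Hence $\|\bar X^Tw\|_1\ge cp$ with probability at least $1-e^{-cp}$. Compressible vectors have a $4\rho$-net of size $\exp(C\theta p\log(1/(\theta\rho)))$. They are handled by choosing first $\rho$ and then $\theta$ small.

If $w$ is incompressible, its blocks outside the $\theta p$ largest have norms $O(p^{-1/2})$ and total norm at least $\rho$. For fixed $t$ and large $p$, the Berry–Esseen theorem bounds the probability that an entry of $\bar X^Tw$ lies in $[-t,t]$ by $Ct$. Fix $\varepsilon>0$ with $(1-\varepsilon)\beta>1$. If $\|\bar X^Tw\|_1\le2tn$, then at least $(1-\varepsilon)n$ entries have modulus at most $2t/\varepsilon$. This has probability at most $2^n(Ct)^{(1-\varepsilon)n}$. For small $t$, a union bound over a $(t/C)$-net of size $(C/t)^{N+1}$ proves (c).

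Finally, the columns are independent and their quadratic forms concentrate. The spectrum of $XX^T/n$ therefore converges to the Marchenko–Pastur law of ratio $1/\beta$ (Bai and Zhou 2008). That law has inverse moment $\beta/(\beta-1)$, and (c) keeps the spectrum away from zero. This gives (d). $\square$

## C Limits of Matrices Built from the Patterns

### C.1 Shapes

Let $\chi_{i\mu}$ be auxiliary independent signs. Fix an orthonormal basis of the functions of $(x,\chi)$ that contains $1$ and the $d$ coordinates of $x$. Its non-constant elements are called *labels*.

A *shape* $\gamma$ is a finite simple bipartite graph with labelled edges and two distinct ordered roots. Its two sides consist of node vertices and pattern vertices. The vertices other than the roots are *inner*, and none of them is isolated. If there are $k$ inner vertices, set
$$
M_\gamma(r,r')=p^{-k/2}\sum_\iota\prod_{e}\varphi_e(x_{\iota(e)},\chi_{\iota(e)}).
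$$
Here $\varphi_e$ is the label of the edge $e$. The map $\iota$ ranges over injective assignments of nodes and patterns to the vertices that send the roots to $r,r'$.

Distinct monomials are orthonormal, and each arises from boundedly many assignments. This gives the **counting bound**: such a sum over $k$ non-isolated vertices has $L^2$ norm $O(p^{k/2})$. By hypercontractivity, the same bound holds in every fixed $L^s$.

A *prime* is a shape with a node root and a pattern root that are not adjacent, whose inner vertices form a nonempty connected graph adjacent to both roots. A *bundle* is a union of primes that share only their roots, possibly with an edge between the roots. Those primes and that edge are its *parts*.

If $\gamma$ is a prime and $\sigma$ is a bundle with primes $\sigma_1,\sigma_2,\dots$, then entrywise in $L^2$,
$$
M_\gamma M_\sigma=M_{\gamma\cup\sigma}+s_\gamma\sum_{j:\,\sigma_j\cong\gamma}M_{\sigma\setminus\sigma_j}+o(1).\tag{7}
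$$
Here $s_\gamma=|\operatorname{Aut}\gamma|\,\alpha^{\ell}$, where $\ell$ is the number of inner pattern vertices and automorphisms fix the roots and labels.

To prove (7), sort the terms of the product by which inner vertices coincide. On each doubled edge, expand the product of the two labels in the basis. Its constant term is $1$ if the labels agree and $0$ otherwise. Suppose $j$ pairs of vertices are identified and $t$ vertices become isolated. Only identified vertices can become isolated, so $t\le j$. By the counting bound, the contribution is $O(p^{(t-j)/2})$, so only $t=j$ matters.

The case $j=0$ gives $M_{\gamma\cup\sigma}$. If $t=j>0$, every edge at an identified vertex is doubled with equal labels. By connectivity, the identification is then an isomorphism from $\gamma$ onto a prime of $\sigma$. Summing over the isolated vertices gives $s_\gamma$.

Introduce a uniform pair $(x,\chi)$ and independent Gaussians $g_\gamma\sim\mathcal N(0,s_\gamma)$, one for each isomorphism class of primes. Let $\mathcal H$ be their $L^2$ space. For a function $f$ of finitely many of these variables, obtain the matrix $f[X]$ by substituting $x_{i\mu}$, $\chi_{i\mu}$ and $M_\gamma(i,\mu)$.

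Equation (7) is the Hermite recurrence. Thus $M_\sigma=f_\sigma[X]+o(1)$, where $f_\sigma$ is a product of Hermite polynomials in the $g_\gamma$, times the label of the root edge if there is one. The $f_\sigma$ form an orthogonal basis of $\mathcal H$.

For a nonempty bundle, the counting bound shows that a row average of $M_\sigma$ is $O(p^{-1/2})$. Row averages of $f[X]$ therefore converge to $\mathbb Ef$ for polynomial $f$. By the method of moments and uniform integrability, they converge in $L^1$ for every continuous $f$ of polynomial growth.

### C.2 Representation of Matrices

For $Y\in\mathbb R^{N\times n}$ put $|Y|^2=\|Y\|_F^2/(Nn)$, and for $f\in\mathcal H^d$ put $|f|^2=\mathbb E\|f\|^2/d$. Write $Y\rightsquigarrow f$ if, for every $\varepsilon>0$, there is a polynomial $f_\varepsilon$ with $|f-f_\varepsilon|\le\varepsilon$ and, w.h.p., $|Y-f_\varepsilon[X]|\le\varepsilon$.

This relation is linear. The convergence of row averages, the density of polynomials and the Cauchy–Schwarz inequality give the following properties, with limits in probability.

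**(R1)** If $Y\rightsquigarrow f$ and $Y'\rightsquigarrow f'$, then $\frac1p\sum_i\|\frac1nY_iY_i'^T-\mathbb Eff'^T\|\to0$.

**(R2)** If $Y\rightsquigarrow f$ and each $\psi(x,\cdot)$ is Lipschitz, then $(\psi(x_{i\mu},Y_{i\mu}))_{i,\mu}\rightsquigarrow\psi(x,f)$.

**(R3)** If $Y^{(k)}\rightsquigarrow f_k$ and w.h.p. $|Y-Y^{(k)}|\le\varepsilon_k$, where $\varepsilon_k\to0$, then $f_k$ converges and $Y\rightsquigarrow\lim f_k$.

**(R4)** In (R1), if $\mathbb Eff'^T=0$ and w.h.p. $\max_i\|Y'_i\|^2\le Cn$, then $\frac1p\sum_i\|\frac1nY_iY_i'^T\|^2\to0$.

To check (R4), let $m_i=\|Y_iY_i'^T\|/n$, $e_i=\|Y_i\|_F^2/n$ and $e=d|f|^2$. Since $m_i^2\le Ce_i$, we have $m_i^2\le\sqrt{Ce}\,m_i+C|e_i-e|$. Both terms average to $o(1)$ by (R1).

Call $f$ *equivariant* if $Y\rightsquigarrow f$ for a function $Y$ of $X$ with the following property: applying any $O\in\Gamma$ to all blocks of $X$ applies $O$ to all blocks of $Y$. This action preserves the law of $X$. By (R1) and Definition 1,
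$$
\mathbb Ef=0\ \text{ and }\ \mathbb Eff'^T\text{ is a scalar matrix, for equivariant }f,f'.\tag{8}
$$

### C.3 Projection onto Symmetric Fields

Let $\mathcal V=\{WX:W=W^T\}$, let $\mathcal P$ be the orthogonal projection onto $\mathcal V$, and put
$$
\delta=\frac1{2\beta}=\lim\frac{\dim\mathcal V}{Nn},\qquad\Omega=n(XX^T)^{-1}X\in\mathcal V.
$$
A *coordinate path* is a path between the roots in which every label is a coordinate of $x$. Let $\mathcal G_0$ be the closed span of the $g_\gamma$ for which $\gamma$ is a coordinate path. Let $\mathcal G_1$ be the closed span of the other $g_\gamma$.

Let $\mathcal H_*$ be the orthogonal complement of the constants, the coordinates of $x$, and all $g_\gamma$. It is spanned by the $f_\sigma$ for which $\sigma$ is a *core*: a bundle with at least two parts, or a single edge with a non-coordinate label.

**Lemma 5.** *(a) $\Omega\rightsquigarrow\omega=x+z/\sqrt{\beta-1}$, where $z\in\mathcal G_0^d$ is an equivariant standard Gaussian vector.*

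*(b) There is a linear isometry $U:\mathcal H_*^d\to\mathcal G_1^d$ such that $Y\rightsquigarrow Z\in\mathcal H_*^d$ implies*
$$
\mathcal PY\rightsquigarrow\delta Z+\sqrt{\delta(1-\delta)}\,UZ.
$$
*The map $U$ preserves equivariance.*

*Proof.* **A multiplication rule.** Let $X^{(a)}$ be the $p\times n$ matrix of $a$th coordinates. Let $\gamma$ be a connected shape other than a single coordinate edge, whose first root is not a leaf joined to the second root by a coordinate edge. Multiply $M_\gamma$ on the left by whichever of $p^{-1/2}X^{(a)}$ and its transpose has the right size. The result is
$$
M_{\gamma^+}+wM_{\gamma^-}+\text{an error of Frobenius norm }o(p).\tag{9}
$$
The shape $\gamma^+$ has a new pendant edge labelled $a$ at the first root, and the root moves to the new vertex. The second term is present only if the first root is a leaf whose edge has label $a$. In that case $\gamma^-$ deletes the leaf and moves the root to its neighbor. We have $w=1$ for a node leaf and $w=\alpha$ for a pattern leaf.

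Indeed, the terms in which the new index differs from all others give $M_{\gamma^+}$. If it equals an inner index, the counting bound gives $O(p^{-1/2})$ unless the old root becomes isolated. That happens exactly in the leaf case. If it equals the second root, we obtain $O(p)$ diagonal entries of size $O(1)$. The same rule holds on the right. By Lemma 4(a), the errors remain negligible after any fixed number of multiplications.

**Part (a).** Let $S=XX^T/p$. Direct expansion shows that each component of $SX$ is the corresponding component of $(\alpha+d)X$, plus coordinate paths of length three, plus a negligible error. By (9), every $S^jX$ represents a linear function of $x$ plus an element of $\mathcal G_0^d$.

The spectrum of $S$ lies in $[c,C]$ w.h.p. Polynomial approximation and (R3) give the same conclusion for $\Omega$. Now $\langle\Omega,X\rangle=Nn$, and $|\Omega|^2\to\beta/(\beta-1)$ by Lemma 4(d). Equation (8) gives (a).

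**Part (b).** Consider the operator
$$
\mathcal TY=(YX^T+XY^T)X/(2p).
$$
It equals $\mathcal A\mathcal A^*$, where $\mathcal AW=WX/\sqrt p$ on symmetric matrices. Its range is $\mathcal V$. Since $\mathcal A^*\mathcal AW=(SW+WS)/2$, its nonzero spectrum lies in $[c,C]$ w.h.p. Thus fixed polynomials $\pi(\mathcal T)$ approximate $\mathcal P$ arbitrarily well in operator norm.

Let $\sigma$ be a core. Rule (9) attaches and removes pendant coordinate edges. It never removes an edge of $\sigma$, because each root of a core has degree at least two or carries a non-coordinate label. When the roots are a node and a pattern, a core with a nonempty path attached is a prime and is not a coordinate path. Hence, for $u\in\mathbb R^d$,
$$
\pi(\mathcal T)(u\otimes M_\sigma)\rightsquigarrow(\tau_\pi u)f_\sigma+\text{an element of }\mathcal G_1^d,
$$
where the $d\times d$ matrix $\tau_\pi$ does not depend on $\sigma$.

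To identify $\tau_\pi$, take $\sigma$ to be the edge labelled $\chi$. Then $M_\sigma$ is a sign matrix independent of $X$. Conditionally on $X$, the quantity
$$
(pn)^{-1}\langle e_b\otimes M_\sigma,\ \pi(\mathcal T)(e_a\otimes M_\sigma)\rangle
$$
has variance $O(p^{-2})$ w.h.p. Its conditional mean is the $(b,a)$ entry of the average $d\times d$ diagonal block of $\pi(\mathcal T)$. That average therefore converges to $\tau_\pi$. Its law is invariant under conjugation by $\Gamma$, so
$$
\tau_\pi=\left(\lim\frac{\operatorname{tr}\pi(\mathcal T)}{Nn}\right)I_d.
$$

Let $\pi(\mathcal T)$ approach $\mathcal P$, and use linearity and (R3). We obtain $\mathcal PY\rightsquigarrow\delta Z+G(Z)$, where $G(Z)\in\mathcal G_1^d$ is linear in $Z$. The identity $\|\mathcal PY\|_F^2=\langle\mathcal PY,Y\rangle$ gives $|G(Z)|^2=\delta(1-\delta)|Z|^2$. Equivariance follows from the definition of $\mathcal V$. $\square$

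## D Proof of Lemma 1

**Step 1: scalar quantities.** Let $\xi\sim\mathcal N(0,I_d)$ be independent of $x$, and let $u=vx+\xi$ with $v\in\mathbb R$. Let $\Pi$ be the projection of $u$ onto $K_x$. Then $\Pi^*=\Pi-u$ belongs to $K_x^*$ and is orthogonal to $\Pi$. Define the smooth functions
$$
A(v)=\tfrac1d\mathbb E\langle x,\Pi\rangle,\qquad B(v)=\tfrac1d\mathbb E\langle x,\Pi^*\rangle=A-v,\qquad Q(v)=1-\tfrac1d\mathbb E\langle\xi,\Pi\rangle.
$$
By (5), $A$ and $B$ are positive. Orthogonality and differentiation give
$$
\tfrac1d\mathbb E\|\Pi\|^2=1-Q+vA,\qquad\Delta=Q-vB,\qquad\Delta'=-2B.\tag{10}
$$

Projections onto convex sets are monotone and nonexpansive, so $A'\ge0\ge B'$. By (10), $Q'=-B+vB'=-A+vA'$. The first expression is negative for $v\ge0$ and the second for $v\le0$. Gaussian integration by parts gives $d(1-Q)=\mathbb E\operatorname{tr}\nabla\Pi$. Since $x$ is interior to both $K_x$ and $K_x^*$, the function $Q$ decreases from $1$ to $0$. From now on, let $v$ be the solution of $Q(v)=\delta$.

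Consider the strictly convex function $R(t)=\Delta(t)+(1-2\delta)t^2-\delta$. Its minimizer $t_0$ satisfies $B(t_0)=(1-2\delta)t_0$. Hence $t_0>0$ and $R(t_0)=Q(t_0)-Q(v)$. It follows that $\min R$ has the sign of $v-t_0$, which is also the sign of $R'(v)$.

By (3), $\min R$ is negative if $\alpha<\alpha_c$ and positive if $\alpha>\alpha_c$. Since $(\beta-1)\delta=\frac12-\delta$, we conclude that
$$
B(1-\delta)-(\beta-1)\delta A=-\tfrac14R'(v)\quad\text{has the sign of }\alpha_c-\alpha.\tag{11}
$$

**Step 2: the nonlinear part.** Put $F(x,\xi)=\Pi-Ax-(1-\delta)\xi$. By symmetry under $\Gamma$ and the definitions of $A$ and $Q$,
$$
\mathbb EF=0,\qquad\mathbb EFx^T=\mathbb EF\xi^T=0.\tag{12}
$$
Equation (10) gives $|F|^2=\delta(1-\delta)-AB$. This is positive because $\Pi$ is not affine in $\xi$. Define $\lambda,s\in(0,1)$ by
$$
\lambda^2=\frac{AB}{\delta(1-\delta)},\qquad s^2=1-\lambda^2.
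$$

Let $a_k$ be the squared $|\cdot|$-norm of the Hermite component of $F$ of degree $k$ in $\xi$. The cone is polyhedral, so $\nabla\Pi$ is almost everywhere an orthogonal projection. Therefore
$$
\sum_ka_k=s^2\delta(1-\delta),\qquad\sum_kka_k=\tfrac1d\mathbb E\|\nabla\Pi-(1-\delta)I_d\|_F^2=\delta(1-\delta).\tag{13}
$$

**Step 3: an approximate fixed point.** For an equivariant standard Gaussian vector $g\in\mathcal G_1^d$, set
$$
Z_g=F(x,-\lambda z+sg),\qquad g'=UZ_g/|F|.
$$
Each $g_\gamma$ is a linear function of $\xi=-\lambda z+sg$ plus a variable independent of $(x,\xi)$. So (12) shows that $Z_g\in\mathcal H_*^d$. By Lemma 5 and (8), $g'$ is again an equivariant standard Gaussian vector in $\mathcal G_1^d$. Start from $g_0=UF(x,z)/|F|$ and iterate $g_{j+1}=g_j'$.

By (8), $\mathbb Eg_jg_{j+1}^T=\rho_jI_d$ for some $\rho_j\in[-1,1]$. Put $t=\lambda^2+s^2\rho_j$. Since $U$ is an isometry, (13) gives
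$$
1-\rho_{j+1}=\frac{\sum_ka_k(1-t^k)}{\sum_ka_k}\le\frac{1-t}{s^2}=1-\rho_j.
$$
The inequality is strict when $\rho_j<1$, because $a_k>0$ for some $k\ge2$. The update is continuous, so $\rho_j\to1$. After a fixed number of iterations, we therefore obtain $g$ with $|g-g'|$ as small as we wish.

Write $Z=Z_g$, which is represented by a matrix thanks to (R2). For $\xi=-\lambda z+sg$ we have
$$
\Pi=Ax-\lambda(1-\delta)z+s(1-\delta)g+Z,\qquad
\Pi^*=Bx+\lambda\delta z-s\delta g+Z.\tag{14}
$$
By Lemma 5(b), $Z+s(1-\delta)g'$ is represented by a matrix in $\mathcal V$. Likewise, $Z-s\delta g'$ is represented by a matrix in $\mathcal V^\perp$.

**Step 4: the case $\alpha<\alpha_c$.** By (11), $\kappa=\lambda(1-\delta)/\sqrt{\beta-1}-A$ is positive. Since $X,\Omega\in\mathcal V$, there is a symmetric $\tilde W$ with
$$
\tilde WX\rightsquigarrow h=(\kappa+A)x-\lambda(1-\delta)z+Z+s(1-\delta)g'.
$$
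The norm $|h|$ is bounded independently of the number of iterations. Hence $\|\tilde W\|_F\le C\sqrt p$ w.h.p. By (14), $|h-\kappa x-\Pi|\le|g-g'|$.

The choice of $\kappa$ gives $\mathbb Eh\omega^T=0$. The diagonal blocks of $\tilde W$ are $(\tilde WX)_i\Omega_i^T/n$, and $\|\Omega_i\|^2\le Cn$ by Lemma 4(c). By (R4), the squared norms of these blocks sum to $o(p)$. Setting them to zero changes $\tilde WX$ by $o(p)$ in Frobenius norm. Finally, $\Pi$ is represented by a matrix in $\mathbf K$, by (R2). This proves (a).

**Step 5: the case $\alpha>\alpha_c$.** By (11), $\kappa=\lambda\delta\sqrt{\beta-1}-B$ is positive. There is $Y\in\mathbb R\Omega+\mathcal V^\perp$ with
$$
Y\rightsquigarrow y=\lambda\delta\sqrt{\beta-1}\,\omega+Z-s\delta g'.
$$
For admissible $W$ we have $\langle\Omega,WX\rangle=n\operatorname{tr}W=0$, so $\langle Y,WX\rangle=0$. By (14), $|y-\kappa x-\Pi^*|\le|g-g'|$. Since $\mathbb Ey=0$, property (R4) with a constant $f'$ gives $\|Y\mathbf 1\|=o(p^{3/2})$. This proves (b). $\square$

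## E Proof of Lemma 2

Fix $\theta_1>0$ with $\alpha/(1-\theta_1)<\alpha_c$, and let $p'=\lfloor(1-\theta_1)p\rfloor$. Fix a node $i$, and let $X'$ consist of the rows of $p'$ other nodes. Let $\kappa$ be the constant of Lemma 1(a) for $p'+1$ nodes. For a large constant $r$, define
$$
L=\min_{w\in\mathbb R^{d\times p'd},\ \|w\|_F\le r}\ \sum_\mu\operatorname{dist}^2\left(wX'^\mu-\kappa x_{i\mu},\,K_{x_{i\mu}}\right).
$$
In the solution given by Lemma 1(a), at least half of the nodes have coupling norm at most $r$ and squared error at most $4\varepsilon^2p$. Here $r$ does not depend on $\varepsilon$. By exchangeability, $\mathbb P(L\le4\varepsilon^2p)\ge1/3$ for large $p$.

Let $L_\mu$ be the minimum without pattern $\mu$, attained at $w_\mu$. Then
$$
0\le L-L_\mu\le\|w_\mu X'^\mu-\kappa x_{i\mu}\|^2.
$$
Given the other patterns, the right side has bounded sub-exponential norm. By Jensen's inequality, the differences of the Doob martingale of $L$ are conditionally sub-exponential with bounded norm. Bernstein's inequality gives $\mathbb P(|L-\mathbb EL|>\varepsilon^2p)\le2e^{-c_\varepsilon p}$. Hence $L\le6\varepsilon^2p$, except with exponentially small probability.

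Let $Y\in\mathbf K^*$ with $\|Y_i\|_F=1$, and put $m=\sum_\mu\|Y_{i\mu}\|$. Pairing $Y_iX'^T$ with the minimizer and using (5) gives
$$
r\|Y_iX'^T\|_F\ge c\kappa m-3\varepsilon\sqrt p.
$$
On the other hand, the part of $Y_i$ outside its $k$ largest columns has norm at most $m/\sqrt k$. Take $k$ to be a small fixed multiple of $p$. Parts (a) and (b) of Lemma 4, applied to $X'$, then give
$$
\|Y_iX'^T\|_F\ge c\sqrt p-Cm.
$$
For small fixed $\varepsilon$, these two inequalities imply $\|Y_iX'^T\|_F\ge c\sqrt p$. This holds for all such $Y$ at once, except with probability $e^{-c_1p}$.

For each pair $(I,i)$, choose the $p'$ nodes inside $I^c$. If $\theta_0\le\theta_1$ is small enough, there are at most $e^{c_1p/2}$ pairs. A union bound completes the proof. $\square$

## F Proof of Lemma 3

In this section $Y_j$ denotes a scalar row. Let $\theta$ be small, and put $k=\theta p$ and $\zeta=\theta^{1/24}$. Let $\mathcal C$ be the unit ball of the norm
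$$
\|Y\|_{\mathcal C}^2=\|Y\|_F^2+k^{-1/3}\Big(\sum_j\|Y_j\|_{3/2}^2+\sum_\mu\|Y^\mu\|_{3/2}^2\Big).
$$
By Hölder's inequality, the sparse matrices in the lemma satisfy $\|Y\|_{\mathcal C}^2\le3\|Y\|_F^2$. It therefore suffices to bound $\mathcal B(Y,Y)$ on $\mathcal C$.

We use three published results. In the first, $G$ is a standard Gaussian matrix.

- **The Sudakov inequality and its dual** (Ledoux and Talagrand 1991, Section 3.3). A set $T$ is covered by at most $\exp(C(\mathbb E\sup_{Y\in T}\langle G,Y\rangle)^2/t^2)$ Frobenius balls of radius $t$. The Frobenius unit ball is covered by at most $\exp(C(\mathbb E\|G\|)^2/t^2)$ operator-norm balls of radius $t$.
- **Uniform convexity** (Ball, Carlen and Lieb 1994). We have $\|\frac{a+b}2\|_{3/2}^2+\frac12\|\frac{a-b}2\|_{3/2}^2\le\frac12(\|a\|_{3/2}^2+\|b\|_{3/2}^2)$. Consequently $\|\frac{Y+Y'}2\|_{\mathcal C}\le1-\frac1{16}\|Y-Y'\|_{\mathcal C}^2$ on $\mathcal C$.
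- **The ellipsoid theorem** (Talagrand 2005, Section 3.1). Suppose a unit ball has this convexity property. Suppose also that, in a second norm, it has radius at most $L$ and is covered by $2^{2^j}$ balls of radius $L2^{-j/2}$ for every $j\ge1$. Then there are sets $T_j$ with $|T_j|\le2^{2^j}$ such that $\sum_j2^j\operatorname{dist}^2(Y,T_j)\le CL^2$ throughout the ball.

**Step 1: covering numbers.** We show that, for $0<t\le1$, the set $\mathcal C$ is covered by
$$
\exp(C\zeta^2p/t^2)\ \text{ operator-norm balls of radius }2t.\tag{15}
$$
Let $r=\lceil t^{-2}\rceil$ and $Y\in\mathcal C$. Let $V$ contain the top $\min(r,N)$ left singular vectors of $Y$. We approximate $V^TY$ by sampling rows, as in Frieze, Kannan and Vempala (2004), after sparsifying them by Maurey's method.

Hölder's inequality gives $\sum_j\|Y_j\|_1^2\le m:=\lceil n^{2/3}k^{1/3}\rceil$. Sample $m$ coordinates of $Y_j$ with probabilities proportional to their absolute values. This yields an unbiased estimate $\hat Y_j$ that is a multiple of a sum of $m$ signed basis vectors. Moreover
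$$
\sum_j\mathbb E\|\hat Y_j\|^2\le\sum_j\left(\|Y_j\|^2+\|Y_j\|_1^2/m\right)\le2.
$$

Draw a row $j$ with probability $\pi_j$ proportional to $\|V_j\|^2$. The matrix $V_j^T\hat Y_j/\pi_j$ has mean $V^TY$ and mean squared Frobenius norm at most $2r$. Some average of $D=\lceil2r/\zeta^2\rceil$ copies is therefore within $\zeta$ of $V^TY$. Let $P_E$ project onto the span $E$ of the sampled sparse rows. Then $\|V^TY(\mathrm{Id}-P_E)\|_F\le\zeta$. The number of possible spaces $E$ is at most
$$
(3en/m)^{mD}\le\exp(C\theta^{1/4}pD)\le\exp(C\zeta^2pr).
$$

Fix $E$. Column $\mu$ of $GP_E$ has independent entries of variance $(P_E)_{\mu\mu}$. Hence
$$
\mathbb E\sup_{Y\in\mathcal C}\langle G,YP_E\rangle\le k^{1/6}\Big(\sum_\mu\mathbb E\|(GP_E)^\mu\|_3^2\Big)^{1/2}\le C\theta^{1/6}\sqrt{pD}.
$$
By the Sudakov inequality, $\mathcal CP_E$ has a Frobenius $\zeta$-net of size at most $\exp(C\zeta^2pr)$. Now write
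$$
Y=YP_E+VV^TY(\mathrm{Id}-P_E)+(\mathrm{Id}-VV^T)Y(\mathrm{Id}-P_E).
$$
The last term has operator norm at most $r^{-1/2}\le t$. The sum of the first two is within Frobenius distance $2\zeta$ of a net point. The dual Sudakov inequality covers a Frobenius ball of radius $2\zeta$ by $\exp(C\zeta^2p/t^2)$ operator-norm balls of radius $t$. This proves (15).

**Step 2: decomposition by rank.** By (15), the ellipsoid theorem applies in operator norm with $L=C\zeta\sqrt p$. Let $j_0=\lceil\log_2(\zeta^2p)\rceil$. For $\ell\ge0$, let $P_\ell$ be a point of $T_{j_0+\ell}$ nearest to $Y$. Then $\sum_\ell2^\ell\|Y-P_\ell\|^2\le C$.

Let $Z_\ell$ be the singular value truncation of $P_\ell$ to rank $2^\ell$. Weyl's inequality gives
$$
\|Y-Z_\ell\|\le2\|Y-P_\ell\|+\sigma_{2^\ell+1}(Y).
$$
Also $\sum_\ell2^\ell\sigma_{2^\ell+1}(Y)^2\le2\|Y\|_F^2$. Put $Z_{-1}=0$, $D_\ell=Z_\ell-Z_{\ell-1}$ and $b_\ell=2^{\ell/2}\|D_\ell\|$. We obtain
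$$
Y=\sum_{\ell\ge0}D_\ell,\qquad\operatorname{rank}D_\ell\le2^{\ell+1},\qquad\sum_\ell b_\ell^2\le C.
$$
For $j\le\ell$, the pair $(D_j,D_\ell)$ takes at most $\exp(8\zeta^22^\ell p)$ values as $Y$ ranges over $\mathcal C$.

**Step 3: two bounds for each pair.** For fixed matrices $M,M'$, the variable $\mathcal B(M,M')$ is a quadratic form in $X$ with mean $\langle M,M'\rangle/p$. It is the form of the operator $X\mapsto M'X^TM/p$. This operator has Frobenius norm $\|M\|_F\|M'\|_F/p$ and operator norm at most $\|M\|\|M'\|/p$.

Apply (6) with $t=10\zeta^22^\ell p$ and take a union bound. We have $\|D_j\|_F\le2b_j$ for every $j$, and also $\|D_\ell\|_F\le\sqrt N2^{-\ell/2}b_\ell$. So w.h.p., for all $Y\in\mathcal C$ and $j\le\ell$,
$$
|\mathcal B(D_j,D_\ell)|\le Cb_jb_\ell\left(\zeta+\zeta^22^{(\ell-j)/2}\right).
$$
The nuclear norm of $D_j$ is at most $2^{1+j/2}b_j$. On the event of Lemma 4(a), this gives the second bound
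$$
|\mathcal B(D_j,D_\ell)|\le Cb_jb_\ell\,2^{-(\ell-j)/2}.
$$
Together they give $|\mathcal B(D_j,D_\ell)|\le Cb_jb_\ell\min(\zeta,2^{-(\ell-j)/2})$. The form $\mathcal B$ is symmetric. Summing over $j,\ell$ and using the Cauchy–Schwarz inequality yields
$$
\sup_{Y\in\mathcal C}|\mathcal B(Y,Y)|\le C\zeta\log(1/\zeta).
$$
The right side tends to zero with $\theta$. $\square$

## G Proof of Theorem 1

### G.1 Storage below the Threshold

We choose $\eta$ small. We then choose $\theta$ small enough for Lemma 2, for Lemma 3 with sparsity $d\theta p$, and for Lemma 4(b). Finally we choose $\varepsilon$ small. The constants below do not depend on these choices.

Suppose that no admissible $W$ stores $X$. The subspace $\{WX:W\text{ admissible}\}$ then misses the interior of $\mathbf K$. By separation, it is orthogonal to some $Y\in\mathbf K^*$ with $\|Y\|_F=1$. Orthogonality means that
$$
YX^T+XY^T\ \text{ is block diagonal.}\tag{16}
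$$
Pairing $Y$ with the solution of Lemma 1(a) and using (5) gives $\sum_{i,\mu}\|Y_{i\mu}\|\le C\varepsilon p$.

Let $k=\lfloor\theta p\rfloor$ and keep the $k^2$ largest blocks of $Y$. The discarded part has Frobenius norm at most $C\varepsilon p/k\le\eta$. Let $I$ be the set of nodes, and $S$ the set of patterns, with more than $k$ retained blocks. Both sets have size at most $k$. Split the retained matrix into three pieces:

- $Y^{(1)}$ is its part on the nodes in $I$.
- $Y^{(2)}$ is its part on the nodes outside $I$ and the patterns in $S$.
- $Y^{(3)}$ is the rest.

The matrix $Y'=Y^{(2)}+Y^{(3)}$ has $k$-sparse rows. Lemma 4(b) therefore gives $\|X_IY'^T\|_F\le\eta\sqrt p$. The $(I,I^c)$ block of (16) now shows that $\|Y^{(1)}_IX_{I^c}^T\|_F\le C\eta\sqrt p$. By Lemma 2, $\|Y^{(1)}\|_F\le C\eta$. In particular $\|Y'\|_F\ge1-C\eta$.

Again by Lemma 4(b), the diagonal blocks of $Y'X^T$ have total Frobenius norm at most $\eta\sqrt p$. Thus (16) implies $\|Y'X^T+XY'^T\|_F\le C\eta\sqrt p$. Expand the square and use $\|Y'X^T\|_F^2\ge(d-\eta)p\|Y'\|_F^2$. This gives
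$$
d\|Y'\|_F^2+\mathcal B(Y',Y')\le C\eta.\tag{17}
$$

We bound the three terms of $\mathcal B(Y',Y')$. Lemma 3 gives $|\mathcal B(Y^{(3)},Y^{(3)})|\le\eta$. Each column of $Y^{(3)}$ is supported on at most $k$ nodes, so
$$
|\mathcal B(Y^{(2)},Y^{(3)})|\le p^{-1}\|X^TY^{(2)}\|_F\,\|(X^S)^TY^{(3)}\|_F\le C\eta.
$$
For the remaining term, write $y_\nu$ for column $\nu$ of $Y^{(2)}$. The diagonal entries of $(X^S)^T(Y^{(2)})^S$ contribute non-negatively to the trace of its square. Hence
$$
\mathcal B(Y^{(2)},Y^{(2)})\ge-\frac1p\sum_{\nu\in S}\|(X^{S\setminus\nu})^Ty_\nu\|^2.\tag{18}
$$

Scale a nonzero $y_\nu$ to a unit vector $y$, and put $m=\sum_i\|y_i\|$. Let $\theta'$ be given by Lemma 4(b) for accuracy $1/4$. We may assume $\theta\le\theta'$. Separating the $\lfloor\theta'p\rfloor$ largest blocks of $y$ gives
$$
\|(X^S)^Ty\|\le\sqrt p/4+Cm.
$$
If $Cm\le\sqrt p/4$, this is at most $\sqrt p/2$. Otherwise (5) gives $\langle X^\nu,y\rangle\ge c\sqrt p$, and then
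$$
\|(X^{S\setminus\nu})^Ty\|^2=\|(X^S)^Ty\|^2-\langle X^\nu,y\rangle^2\le(d+\eta-c^2)p.
$$
For small $\eta$, the two cases and (18) give $\mathcal B(Y^{(2)},Y^{(2)})\ge-(d-c_0)\|Y^{(2)}\|_F^2$, where $c_0\in(0,1)$ does not depend on $\eta$.

Equation (17) now reads $c_0\|Y'\|_F^2\le C\eta$. For small $\eta$ this contradicts $\|Y'\|_F\ge1-C\eta$, which proves (a).

### G.2 No Storage above the Threshold

Suppose that $\bar W=(W,b)\ne0$ weakly stores $X$, so that $\bar W\bar X\in\mathbf K$. By (5) and Lemma 4(c), every node satisfies
$$
\langle X_i,\bar W_i\bar X\rangle\ge c\sum_\mu\|h_{i\mu}\|\ge cp\|\bar W_i\|_F.\tag{19}
$$
Pairing $\bar W\bar X$ with the matrix of Lemma 1(b) gives $\kappa\langle X,\bar W\bar X\rangle\le C\varepsilon p^{3/2}\|\bar W\|_F$. With (19), this yields
$$
\sum_i\|\bar W_i\|_F\le C\varepsilon\sqrt p\,\|\bar W\|_F.
$$
Let $I$ index the $\lceil\varepsilon p\rceil$ largest block rows of $\bar W$. Then
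$$
\sum_{i\notin I}\|\bar W_i\|_F^2\le\frac1{\varepsilon p}\Big(\sum_i\|\bar W_i\|_F\Big)^2\le C\varepsilon\|\bar W\|_F^2.\tag{20}
$$

Fix a small $\eta$, and take $\varepsilon$ small enough that Lemma 4(b) applies to $I\cup\{i\}$. Since $W_{ii}=0$, every node satisfies
$$
\langle X_i,\bar W_i\bar X\rangle\le C\eta p\|\bar W_i\|_F+Cp\|W_{i,I^c}\|_F.
$$
Comparison with (19) gives $\|W_{i,I^c}\|_F\ge c\|\bar W_i\|_F$. Square this inequality, sum over $i$, and use the symmetry of $W$:
$$
\sum_{j\notin I}\|W_j\|_F^2\ge c\|\bar W\|_F^2.
$$
For small $\varepsilon$ this contradicts (20), which proves (b). $\square$

## H Proof of Theorem 2

**Potts nodes.** Realize the simplex in $\mathbf 1^\perp\subset\mathbb R^q$, with $x=\sqrt q\,(e_1-\mathbf 1/q)$, and put $a=\sqrt q\,v$. The cone $\{h:h_1\ge h_y\text{ for all }y\}$ is invariant under translation by $\mathbf 1$. Hence, for independent standard Gaussians $g_1,\dots,g_q$,
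$$
D(a):=d\,\Delta(v)=\mathbb E\min_m\Big[(m-a-g_1)_+^2+\sum_{y>1}(g_y-m)_+^2\Big].
$$
Let $t=\sqrt{2\log q}$. The choice $m=t$ gives $D(a)\le(t-a)^2+2$.

For the lower bound, fix a small $\varepsilon>0$. With probability tending to one, $g_1\le\varepsilon t$ and at least $\varepsilon^{-2}$ other coordinates exceed $(1-\varepsilon)t$. On this event, any $m\le(1-2\varepsilon)t$ makes the sum at least $t^2$. Any larger $m$ makes the first term at least $((1-3\varepsilon)t-a)_+^2$. Uniformly in $a\ge0$, we thus have
$$
D(a)\ge(1-o(1))\,((1-3\varepsilon)t-a)_+^2.
$$
It follows that $D(0)\sim2\log q$ and that
$$
m_q:=\inf_{a\ge0}\left(\frac dq\,a^2+D(a)\right)\sim\frac{t^2}2=\log q.
$$
Equation (3) gives $d^2/(2m_q)\le\alpha_c\le d+d^2/(2m_q)$, and $d/\Delta(0)=d^2/D(0)$. Both quantities are therefore asymptotic to $q^2/(2\log q)$.

**Clock nodes.** Here $d=2$, and $K_x$ shrinks to the ray through $x$. Uniformly for bounded $v$, with $g\sim\mathcal N(0,1)$,
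$$
\Delta(v)\to\tfrac12+\tfrac12\mathbb E(g-\sqrt2\,v)_+^2\ \ge\ \tfrac12.
$$
In particular $\Delta(0)\to3/4$, so $d/\Delta(0)\to8/3$. For any fixed $v_0$, the supremum of the ratio in (3) over $v\le v_0$ has limit superior at most $1$. For $v\ge v_0$, the ratio is at most $1+1/(2v_0^2)$. Since $\alpha_c>2$, letting $v_0\to\infty$ gives $\alpha_c\to2$. $\square$
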